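# Reweighted Least Squares for Plastic Plates Can Follow Any Finite Sequence of Normalized Shapes on Fine Meshes

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how the smoothed least-squares (CSSA) algorithm of Ben-Tal, Teboulle, and Yang depends on its starting point as the mesh is refined. Consider a simply supported convex plate with a convergent conforming discretization, and fix the load and the smoothing and penalty parameters. We prove that, on all sufficiently fine meshes, the first $K$ iterates can approximate uniformly any $K$ prescribed deflections on which the load does unit work. Hence no fixed number of steps brings every starting point into a mesh-independent bounded set. For a uniformly loaded square with Powell–Sabin elements of size $h$, we show that $2\log_2(1/h)+O(1)$ steps do. For the same elements and a Gaussian random start, the first iterate converges in probability to the normalized deflection of a homogeneous elastic plate.

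## 1. Introduction

The CSSA algorithm of Ben-Tal, Teboulle, and Yang [3] minimizes a smoothed sum of Euclidean norms by solving one weighted least-squares (WLS) problem per step. In the plate computation of [3], a single step turns random data into a surface that looks like the collapse mode. The explanation offered there is a theorem of [2], which places the first iterate in a compact set independent of the starting point and of the smoothing parameter.

That set does depend on the mesh. We therefore ask: *which shapes can the early iterates take when the mesh is fine?* For a beam under a nonnegative load they are concave and uniformly bounded. We show that for a plate the only restriction, up to scale and approximation, is the sign of the work done by the load. Moreover, the shapes of any finite number of consecutive iterates can be chosen independently of each other and of the shape of the start. This holds for every fixed smoothing parameter, although on each mesh the algorithm is a convergent descent method for a convex function.

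Earlier bounds on WLS solutions [2], [8], [14] concern a fixed matrix. The global rates for reweighted least squares in [1] and [10] have constants that depend on the start, or require a null space property. These results do not address the question above.

Our main tool, which is closer to the theory of composites, says that the normalized deflections of plates with a scalar rigidity, under one fixed load, are dense *in the energy norm*. Exact realizability by a scalar coefficient was studied for conductors by Briane, Milton, and Treibergs [5]. Camar-Eddine and Seppecher [6] determined all limits of three-dimensional elastic energies. Briane and Casado-Díaz [4] proved that limits of stiff plates remain local when the rigidities are bounded in $L^1$. The convergence in [4] and [6] controls displacements. We need strong convergence of the curvatures, since these supply the weights of the next step.

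Section 2 sets up the iteration, and Section 3 proves the density theorem. The main result is in Section 4, together with an *a priori* estimate of the time needed to forget the start. In Section 5 we show that the behavior seen in [3] for random starts can be accounted for by homogenization. Our constructions give no explicit mesh threshold, and finite-difference schemes are not treated.

## 2. The Plate Problem and the CSSA Map

Let $\Omega\subset\mathbb R^2$ be bounded, open, and convex. Fix a load $0\ne\varphi\in L^2(\Omega)$, and write

$$H=H^2(\Omega)\cap H^1_0(\Omega),\qquad \ell(v)=\int_\Omega\varphi v,\qquad [v]_p=\|\nabla^2v\|_{L^p(\Omega)}.$$

Matrices carry the Frobenius norm, and $H$ carries the Hilbert norm $[\,\cdot\,]_2$. For functions vanishing on $\partial\Omega$, the Poincaré and planar Sobolev inequalities give

$$\|v\|_\infty+\|v\|_{W^{2,1}}\le C[v]_1. \tag{2.1}$$

The plate problem of [3] is to minimize $f(v)=[v]_1+\sigma|1-\ell(v)|$, where $\sigma>0$. For $\varepsilon>0$ its smoothed objective is

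$$f_\varepsilon(v)=\int_\Omega\rho(v)+\sigma r(v),\qquad \rho(v)=\sqrt{|\nabla^2v|^2+\varepsilon^2},\quad r(v)=\sqrt{(1-\ell(v))^2+\varepsilon^2}.$$

As in [3, Section 6], constant factors are kept outside the roots.

A *convergent conforming discretization* is a family of finite-dimensional spaces $H_h\subset H$ such that $\operatorname{dist}(u,H_h)\to0$ as $h\to0$ for every $u\in H$. The CSSA iteration is $v_{k+1}=T_h(v_k)$, where

$$T_h(v)=\operatorname*{argmin}_{u\in H_h}S(u,v),\qquad S(u,v)=\int_\Omega\frac{\rho(u)^2}{\rho(v)}+\sigma\frac{r(u)^2}{r(v)}. \tag{2.2}$$

**Example 2.1: Square Plate.** Let $\Omega=(0,1)^2$, and let $1/h\ge3$ be an integer. Cut the squares of the grid $h\mathbb Z^2$ along parallel diagonals, and split each resulting element into six triangles by its medians. A *spline* is a $C^1$ function that is quadratic on each small triangle. On each element it is determined by its values and gradients at the three vertices, which are arbitrary [13]. We use the values and $h$ times the gradients as coordinates, and denote the corresponding interpolation operator by $I_h$.

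Let $H_h$ consist of the splines vanishing on $\partial\Omega$. This means that values and tangential derivatives vanish at boundary vertices. The family is convergent, because sine polynomials $\psi$ are dense in $H$ and $\nabla^2I_h\psi\to\nabla^2\psi$ uniformly. Hessians are piecewise constant, so on $H_h$ the function $f$ is a finite sum of Euclidean norms, as in [3, (2.9)].

For an integrable function $\rho$ with a positive lower bound, define

$$U_h(\rho)=\operatorname*{argmin}_{u\in H_h}\left\{\int_\Omega\frac{|\nabla^2u|^2}{\rho}-2\ell(u)\right\}.$$

This is the discrete deflection of an elastic plate of rigidity $1/\rho$, and $U_h(t\rho)=tU_h(\rho)$. The normal equations of (2.2) give

$$T_h(v)=\frac{U}{r(v)/\sigma+\ell(U)},\qquad U=U_h(\rho(v)). \tag{2.3}$$

In particular,

$$0\le\ell(T_h(v))<1. \tag{2.4}$$

We also allow $h=0$, meaning that $H_h$ is replaced by $H$. In that case $\rho$, or $\nabla^2v$, is required to be bounded.

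**Lemma 2.1.** *Let $h_j\ge0$ tend to zero. Suppose that $\rho_j\ge\varepsilon$, that $\rho_j\to\rho$ in $L^1$, and that $\rho$ is bounded. Then $[U_{h_j}(\rho_j)-U_0(\rho)]_1\to0$.*

*Proof.* Put $u_j=U_{h_j}(\rho_j)$ and $W_j=\rho_j^{-1/2}\nabla^2u_j$. By (2.1),

$$\|W_j\|_{L^2}^2=\ell(u_j)\le C[u_j]_1\le C\|\rho_j\|_{L^1}^{1/2}\|W_j\|_{L^2}.$$

Thus every subsequence has a further subsequence along which $W_j\rightharpoonup W$ in $L^2$ and $u_j\to u$ in $W^{1,1}_0\cap L^2$. Since $\rho_j^{1/2}\to\rho^{1/2}$ in $L^2$, we have $\nabla^2u=\rho^{1/2}W$. Hence $u\in H$.

Choose $z_j\in H_{h_j}$ converging in $H$ to $z=U_0(\rho)$. The functions $1/\rho_j$ are uniformly bounded and converge in measure. Comparing $u_j$ with $z_j$ therefore gives

$$\|W\|_{L^2}^2-2\ell(u)\le\limsup_j\left(\|W_j\|_{L^2}^2-2\ell(u_j)\right)\le\int_\Omega\frac{|\nabla^2z|^2}{\rho}-2\ell(z).$$

By uniqueness of the minimizer, $u=z$ and equality holds throughout. So $W_j\to W$ strongly in $L^2$, and $\nabla^2u_j=\rho_j^{1/2}W_j\to\nabla^2z$ in $L^1$. □

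## 3. Density of the Weighted Least-Squares Solutions

In this section a *form* is a continuous nonnegative quadratic form on $H$, and $b$ always denotes a nonnegative function in $C_c^\infty(\Omega)$. Set

$$m(Q)=\operatorname{argmin}\{[u]_2^2+Q(u):\ u\in H,\ \ell(u)=1\},\qquad Q_b(u)=\int_\Omega b|\nabla^2u|^2.$$

Then

$$m(Q_b)=U/\ell(U),\qquad U=U_0\big(1/(1+b)\big). \tag{3.1}$$

Call a form $Q$ *attainable* if, for every form $R$, the point $m(R+Q)$ lies in the closure in $H$ of the set of all points $m(R+Q_b)$. Each $Q_b$ is attainable.

A sum of attainable forms is attainable. Indeed, $m(R+Q+Q')$ can be approximated by some $m(R+Q+Q_{b'})$, and this in turn by some $m(R+Q_{b+b'})$. Building energies by sums and limits follows the strategy of [6].

**Lemma 3.1.** *Let $Q_j$ be attainable and let $Q$ be a form. Suppose that*

(i) *$u_j\rightharpoonup u$ in $H$ implies $\liminf Q_j(u_j)\ge Q(u)$;*

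(ii) *each $u\in H\cap C^\infty(\Omega)$ is the limit in $H$ of a sequence with $Q_j(u_j)\to Q(u)$.*

*Then $Q$ is attainable.*

*Proof.* Fix $R$. The space $H\cap C^\infty(\Omega)$ is dense in $H$. If $\ell(u)=1$, the sequence in (ii) may be divided by $\ell(u_j)$. Hence the upper limit of the minimum values defining $m(R+Q_j)$ is at most the value defining $m(R+Q)$.

The minimizers are therefore bounded, and by (i) they converge weakly to $m(R+Q)$. Each of the three terms of the objective satisfies a lower limit inequality, while their sum converges. So the norms converge, and $m(R+Q_j)\to m(R+Q)$ strongly. □

In particular, attainability passes to limits in operator norm. The next lemma is proved by repeated lamination, a standard way of producing a material that resists only one mode of strain; see [11].

**Lemma 3.2.** *For a nonzero vector $\tau$ and a continuous vector field $\tau'$ on $\Omega$, the form*

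$$u\mapsto\int_\Omega b\,\big(\tau'(x)\cdot\nabla^2u\,\tau\big)^2$$

*is attainable.*

*Proof.* Call a nonnegative quadratic form $q$ on symmetric matrices *admissible* if $\int b\,q(\nabla^2u)$ is attainable for every $b$. Let $\nu\perp\tau$ be a unit vector. We first show that admissibility of $q$ implies that of

$$q_\nu(A)=\min_{s\in\mathbb R}q(A+s\,\nu\otimes\nu).$$

The minimum is attained at some $s(A)$ linear in $A$. The kernel of $A\mapsto A\tau$ is spanned by $\nu\otimes\nu$, so $q_\nu(A)=|LA\tau|^2$ for some matrix $L$.

Choose smooth functions $\beta_j\ge0$ and $Z_j$ of $x\cdot\nu$, both of period $1/j$, as follows. The function $\beta_j$ has mean one and is supported on a fraction $1/j$ of each period. On this support $Z_j''=1$. Moreover $|Z_j''|\le1$, the mean square of $Z_j''$ tends to zero, and $|Z_j|+|Z_j'|\le2/j$. The forms $Q_j(u)=\int b\beta_jq(\nabla^2u)$ are attainable. Since $\beta_j-1$ has a primitive bounded by $1/j$,

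$$\left|\int_\Omega(\beta_j-1)F\right|\le\frac1j\int_\Omega|\nabla F|,\qquad F\in W_0^{1,1}(\Omega). \tag{3.2}$$

Let $u_j\rightharpoonup u$ and let $\xi$ be a smooth vector field. Using $q\ge q_\nu$, and integrating by parts with $\partial_\tau\beta_j=0$, we obtain

$$Q_j(u_j)\ge-2\int\beta_j\,\partial_\tau(b\xi)\cdot L\nabla u_j-\int\beta_jb|\xi|^2.$$

By (3.2), the right side tends to $\int b(2\xi\cdot L\nabla^2u\,\tau-|\xi|^2)$. Taking the supremum over $\xi$ proves (i) of Lemma 3.1 for $Q(u)=\int b\,q_\nu(\nabla^2u)$.

For (ii), take $\zeta\in C_c^\infty(\Omega)$ equal to one on the support of $b$, and put

$$u_j=u+\zeta\,s(\nabla^2u)Z_j.$$

Then $u_j\to u$ in $H$. On the support of $b\beta_j$ we have $\nabla^2u_j=\nabla^2u+s(\nabla^2u)\,\nu\otimes\nu+O(1/j)$ uniformly. Thus $Q_j(u_j)\to Q(u)$, and $q_\nu$ is admissible.

Now let $\tau'$ be constant and linearly independent of $\tau$, with unit normal $\nu'$. Apply the preceding step twice, starting from $q(A)=|A|^2$. The result is the squared distance of $A$ from

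$$\operatorname{span}\{\nu\otimes\nu,\nu'\otimes\nu'\}=\{B:\tau'\cdot B\tau=0\}.$$

So $(\tau'\cdot A\tau)^2$ is admissible. For a general field $\tau'$, a partition of unity expresses the stated form as an operator-norm limit of finite sums of such forms. □

These forms will force $\nabla^2u$ to be pointwise proportional to a given Hessian. For suitable polynomials the factor must then be constant.

**Lemma 3.3.** *Let $p=p_0+c(x_1^d+x_2^d)$, where $c\ne0$, $d\ge3$, and $p_0$ is a polynomial of degree less than $d$. Let $\omega$ be open and convex. If $u\in H^2(\omega)$ satisfies*

$$\det(\nabla^2p\,\tau,\nabla^2u\,\tau)=0\quad\text{a.e., for }\tau=e_1,\ e_2,\ e_1+e_2, \tag{3.3}$$

*then $\nabla^2u=\theta\nabla^2p$ in $\omega$ for a constant $\theta$.*

*Proof.* The polynomial $D=\det\nabla^2p$ is nonzero, since its leading term is a nonzero multiple of $(x_1x_2)^{d-2}$. Where $D\ne0$, the matrix $(\nabla^2p)^{-1}\nabla^2u$ has three pairwise independent eigenvectors, so it is a scalar $\theta(x)$. The rows of $\theta\nabla^2p$ are gradients. Taking their curls gives

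$$\nabla^2p\,(\partial_2\theta,-\partial_1\theta)^T=0$$

in distributions. Hence, on each component of $\omega\setminus\{D=0\}$, both $\theta$ and $\nabla u-\theta\nabla p$ are constant.

Apart from finitely many points, $\{D=0\}$ is a smooth curve. Along any arc of it, the two traces of $\nabla u\in H^1$ agree. If the values of $\theta$ on the two sides differed, $\nabla p$ would be constant on the arc. But every fiber of $\nabla p$ is finite by Bézout's theorem, because the leading forms of its two components are coprime. Thus $\theta$ extends to a locally constant function on $\omega$ minus a finite set. That set is connected. □

**Theorem 3.1.** *The points $m(Q_b)$ are dense in $\{w\in H:\ell(w)=1\}$ for the norm of $H$.*

*Proof.* Let $\ell(w)=1$, and exhaust $\Omega$ by increasing convex open sets $\omega_j\Subset\Omega$. Take $\zeta_j\in C_c^\infty(\Omega)$ equal to one on $\omega_j$. The polynomials of Lemma 3.3 are dense in $H^2(\Omega)$, since $c$ may be arbitrarily small. Choose such $p_j$ with $w+\zeta_j(p_j-w)\to w$ in $H$. After normalization we obtain $w_j\to w$ with $\ell(w_j)=1$, where $w_j$ agrees on $\omega_j$ with a polynomial of that type.

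Choose $b_j$ supported in $\overline{\omega_j}$ and positive in $\omega_j$. Summing over the three vectors in (3.3), define

$$P_j(u)=\sum_\tau\int_\Omega b_j\det(\nabla^2w_j\,\tau,\nabla^2u\,\tau)^2.$$

Then $P_j(w_j)=0$, and $tP_j$ is attainable for every $t>0$ by Lemma 3.2.

Let $u_j$ be the point of least norm in $\{P_j=0,\ \ell=1\}$. We have

$$[m(tP_j)]_2^2+tP_j(m(tP_j))\le[u_j]_2^2.$$

As $t\to\infty$, it follows that $m(tP_j)$ tends to $u_j$ weakly, and then strongly. So $u_j$ lies in the closure of the points $m(Q_b)$.

By Lemma 3.3, $\nabla^2u_j=\theta_j\nabla^2w_j$ on $\omega_j$. Since $[u_j]_2\le[w_j]_2$, the constants $\theta_j$ are bounded. Every weak limit point of $u_j$ is therefore a multiple of $w$, and the constraint $\ell=1$ makes it equal to $w$. Finally $\limsup[u_j]_2\le[w]_2$, so $u_j\to w$ strongly. □

## 4. Prescribing the Iterates

Theorem 3.1 provides a weight for each target. We now produce that weight from a deflection of any given shape by adding fine wrinkles. This is the basic step of convex integration; see, e.g., [7].

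**Lemma 4.1.** *Let $g\in C_c^\infty(\Omega)$, and let $\bar\rho$ be bounded and continuous with $\bar\rho>\rho(g)$. There are $z_j\in C_c^\infty(\Omega)$ such that*

$$\|z_j-g\|_\infty\to0,\qquad \ell(z_j)=\ell(g),\qquad \rho(z_j)\to\bar\rho\ \text{ in }L^1.$$

*Proof.* For each $x$, the equation

$$\sqrt{|\nabla^2g(x)+\kappa\,e_1\otimes e_1|^2+\varepsilon^2}=\bar\rho(x)$$

has one negative and one positive root. Let $\kappa(x,y)$ be 1-periodic in $y$ and take these two values in the proportions that give it mean zero. Given $\eta>0$, approximate $\kappa$ within $\eta$ in $L^1(\Omega\times(0,1))$ by a smooth $\tilde\kappa$ that is compactly supported in $x$, and periodic with mean zero in $y$.

Let $Z$ be the periodic mean-zero solution of $\partial_y^2Z=\tilde\kappa$, and put $z_j=g+j^{-2}Z(x,jx_1)$. Then $z_j\to g$ uniformly and

$$\nabla^2z_j=\nabla^2g+\tilde\kappa(x,jx_1)\,e_1\otimes e_1+O(1/j).$$

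Periodic averaging gives $\limsup\|\rho(z_j)-\bar\rho\|_{L^1}\le\eta$. Let $\eta\to0$ along a diagonal sequence. To obtain $\ell(z_j)=\ell(g)$, add multiples, tending to zero, of a fixed $\psi\in C_c^\infty(\Omega)$ with $\ell(\psi)=1$. □

**Lemma 4.2.** *Let $g\in C_c^\infty(\Omega)$, let $w\in H$ with $\ell(w)=1$, and let $\delta>0$. There is $z\in C_c^\infty(\Omega)$ with*

$$\|z-g\|_\infty<\delta,\qquad\ell(z)=\ell(g),\qquad[T_0(z)-w]_1<\delta.$$

*Proof.* By Theorem 3.1 and (3.1), there is $b$ such that $U=U_0(1/(1+b))$ satisfies $[U/\ell(U)-w]_1<\delta$. Fix $t$ so large that $\bar\rho=t/(1+b)$ exceeds $\rho(g)$ and

$$\left[\frac{tU}{r(g)/\sigma+t\ell(U)}-w\right]_1<\delta.$$

Take $z_j$ from Lemma 4.1, so that $r(z_j)=r(g)$. By Lemma 2.1 and (2.3), $T_0(z_j)$ converges in $[\,\cdot\,]_1$ to the fraction above. Let $z=z_j$ for large $j$. □

The wrinkled function $z$ can itself be the target of an earlier step. It is then reached in the norm $[\,\cdot\,]_1$, which preserves the information carried by the wrinkles. This gives our main result.

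**Theorem 4.1.** *Let $\Omega$ be bounded, open, and convex, let $0\ne\varphi\in L^2(\Omega)$ and $\varepsilon,\sigma>0$, and let $(H_h)$ be a convergent conforming discretization. Let $K\ge1$, and let $g_0,\dots,g_K\in C(\overline\Omega)$ vanish on $\partial\Omega$, with*

$$\ell(g_1)=\dots=\ell(g_K)=1,\qquad g_K\in H.$$

*For every $\delta>0$ there are $w_0\in C_c^\infty(\Omega)$ and $\eta,\bar h>0$ with the following property. For $0<h<\bar h$, the set of $v_0\in H_h$ with $[v_0-w_0]_1<\eta$ is nonempty, and the CSSA iterates from every such $v_0$ satisfy*

$$\|v_k-g_k\|_\infty<\delta\quad(0\le k\le K),\qquad[v_K-g_K]_1<\delta.$$

*Proof.* We construct centers $w_k$ and radii $\eta_k\le\delta$ backwards. Using (2.1), each radius is taken so small that $[v]_1<\eta_k$ implies $\|v\|_\infty<\delta/2$. Start with $w_K=g_K$ and any such $\eta_K$.

Suppose $w_{k+1}$ and $\eta_{k+1}$ are given, with $\ell(w_{k+1})=1$. Approximate $g_k$ uniformly by a function in $C_c^\infty(\Omega)$ with the same value of $\ell$. Lemma 4.2 then gives $w_k\in C_c^\infty(\Omega)$ with

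$$\|w_k-g_k\|_\infty<\delta/2,\qquad\ell(w_k)=\ell(g_k),\qquad[T_0(w_k)-w_{k+1}]_1<\eta_{k+1}.$$

If $[v-w_k]_1\to0$, then $r(v)\to r(w_k)$, and $\rho(v)$ converges in $L^1$ to the bounded function $\rho(w_k)$. By Lemma 2.1 and (2.3), there are therefore $\eta_k,h_k>0$ such that

$$0<h<h_k,\quad[v-w_k]_1<\eta_k\quad\Longrightarrow\quad[T_h(v)-w_{k+1}]_1<\eta_{k+1}.$$

Put $\eta=\eta_0$. Choose $\bar h\le\min_kh_k$ so small that $H_h$ meets the ball $[v-w_0]_1<\eta$ whenever $h<\bar h$. Forward induction gives $[v_k-w_k]_1<\eta_k$ for all $k\le K$, and the conclusion follows. □

Every shape on which the load does positive work can be scaled to satisfy $\ell=1$. By (2.4), no shape with negative work can be approached after the start. In this sense the theorem describes all possible finite sequences of shapes.

For instance, the iterates can stay near one arbitrary normalized shape for $K$ steps, or alternate between two. The proof also applies unchanged when $\varepsilon$ follows a prescribed positive schedule, as in [3, Section 6]. Taking $g_K$ large gives the following.

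**Corollary 4.1.** *Under the assumptions of Theorem 4.1, for each fixed $K$, the suprema of $\|T_h^K(v_0)\|_\infty$ and of $f(T_h^K(v_0))$ over $v_0\in H_h$ tend to infinity as $h\to0$. This remains true if $v_0$ is restricted to a fixed uniform neighborhood of any $g_0\in H$.*

*Remark.* The undiscretized simply supported beam on $(0,1)$, with $0\ne\varphi\ge0$, behaves differently. Its moment $M=-U''/\rho$ solves $-M''=\varphi$ with $M(0)=M(1)=0$, whatever the weight. Each iterate $v$ after the start is thus concave, so $v(x)\ge\|v\|_\infty\min(x,1-x)$. Together with $\ell(v)<1$, this bounds $\|v\|_\infty$ independently of the start.

We next estimate how long the influence of the start can last. Put

$$\Lambda=\varepsilon|\Omega|+\sigma(1+\varepsilon^2)/\varepsilon,$$

and let $K(h)$ be the least $k$ such that $f_\varepsilon(T_h^k(v_0))\le2\Lambda$ for all $v_0\in H_h$.

**Theorem 4.2.** *For every $h>0$ and $v_0\in H_h$,*

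$$f_\varepsilon(v_k)\le\Lambda\big(f_\varepsilon(v_0)/\Lambda\big)^{2^{-k}}. \tag{4.1}$$

*For every convergent conforming discretization, $K(h)\to\infty$ as $h\to0$. In Example 2.1 with $\varphi=1$,*

$$K(h)\le2\log_2(1/h)+C(\varepsilon,\sigma).$$

*Proof.* The Cauchy–Schwarz inequality and (2.2) give

$$f_\varepsilon(v_{k+1})^2\le f_\varepsilon(v_k)S(v_{k+1},v_k)\le f_\varepsilon(v_k)S(0,v_k)\le\Lambda f_\varepsilon(v_k).$$

This proves (4.1). The divergence of $K(h)$ follows from Corollary 4.1.

For the last assertion we use the theorem of [2]: for a system of full column rank $n$ and positive diagonal weights, the WLS solution is a convex combination of the solutions of the nonsingular $n\times n$ subsystems. Here $n=O(h^{-2})$, and the equations are $h^2\partial_i\partial_jv=0$ on each small triangle, together with $h^{-2}\ell(v)=h^{-2}$.

After multiplication by a fixed integer, the coefficients are bounded integers. Each Hessian row has at most nine nonzero entries. A nonsingular subsystem that omits the load equation has solution zero. For the others, Cramer's rule and Hadamard's inequality bound each coordinate by $h^{-2}C^n$. Hence $f_\varepsilon(v_1)\le\Lambda e^{C/h^2}$ for every start. Now apply (4.1) from $v_1$. □

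By (4.1), a start for which $f_\varepsilon(v_K)\ge2\Lambda$ must have $f_\varepsilon(v_0)\ge2^{2^K}\Lambda$. Such starts are extremely rough, although by Corollary 4.1 this need not show in their shape.

## 5. Random Starting Points

We return to Example 2.1 and draw the free coordinates of $v_0$ independently from the standard normal distribution. The first WLS problem then describes a plate with a random, rapidly varying rigidity.

We use the classical method of correctors and compensated compactness [9]. For the use of moment bounds in place of uniform ellipticity in discrete homogenization, see [12]. The following is the form of the div–curl lemma that we need.

**Lemma 5.1.** *Let splines $z_h$ converge weakly to $z$ in $W^{2,8/5}(\Omega)$, and let symmetric matrix fields $M_h$ converge weakly to $M$ in $L^{6/5}(\Omega)$. Suppose that, for a fixed $\phi\in L^2(\Omega)$,*

$$\int M_h:\nabla^2\psi=\int\phi\psi$$

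*for all splines $\psi$ compactly supported in $\Omega$. If $z$ or $M$ is smooth, then $M_h:\nabla^2z_h\to M:\nabla^2z$ in distributions.*

*Proof.* Fix $\zeta\in C_c^\infty(\Omega)$. On an element $\Delta$ with vertex $x_0$, let $p$ be the affine Taylor polynomial of $z_h$ at $x_0$, and write

$$\zeta z_h=\zeta(x_0)z_h+(\zeta-\zeta(x_0))p+(\zeta-\zeta(x_0))(z_h-p).$$

The operator $I_h$ reproduces the first term, and also the quadratic Taylor polynomial of the second. What remains has derivatives of order $i\le2$ bounded by $Ch^{3-i}\|z_h\|_{W^{2,\infty}(\Delta)}$. So the Hessian of the interpolation error is at most $Ch\|z_h\|_{W^{2,\infty}(\Delta)}$.

Apply the inverse inequality $\|z_h\|_{W^{2,\infty}(\Delta)}\le Ch^{-5/4}\|z_h\|_{W^{2,8/5}(\Delta)}$ and sum over the elements. This gives

$$[I_h(\zeta z_h)-\zeta z_h]_6\le Ch^{1/12}\|z_h\|_{W^{2,8/5}}\to0.$$

Also $z_h\to z$ in $W^{1,6}$ by compact embedding. Testing with $I_h(\zeta z_h)$ therefore yields

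$$\int\zeta M_h:\nabla^2z_h\to\int\phi\zeta z-\int M:(2\nabla\zeta\otimes\nabla z+z\nabla^2\zeta).$$

Testing with interpolants of functions in $C_c^\infty(\Omega)$ shows that $\operatorname{div}\operatorname{div}M=\phi$. Since $z$ or $M$ is smooth, this equation may be tested with $\zeta z$. It identifies the limit as $\int\zeta M:\nabla^2z$. □

**Theorem 5.1.** *In Example 2.1 with the Gaussian start above, there is a constant, deterministic, positive definite symmetric operator $\mathsf C$ on symmetric matrices, independent of $\varepsilon$, $\sigma$, and $\varphi$, with the following property. If $\bar u\in H$ solves*

$$\int_\Omega\mathsf C\nabla^2\bar u:\nabla^2\psi=\ell(\psi)\qquad\text{for all }\psi\in H, \tag{5.1}$$

*then $\|v_1-\bar u/\ell(\bar u)\|_\infty\to0$ in probability as $h\to0$.*

*Proof. Step 1: The weights.* Let $\Xi$ be the spline on the infinite unit grid with independent standard normal coordinates. We realize $v_0$ as $\Xi(x/h)$ with the constrained boundary coordinates set to zero. Put

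$$a=|\nabla^2\Xi|^{-1},\qquad a_h=\big(|h^2\nabla^2v_0|^2+h^4\varepsilon^2\big)^{-1/2},\qquad u_h=U_h(1/a_h).$$

By (2.3),

$$v_1=\frac{u_h}{h^2r(v_0)/\sigma+\ell(u_h)}. \tag{5.2}$$

Quadratics are splines, so on each small triangle $\nabla^2\Xi$ is a nondegenerate three-dimensional Gaussian vector. Hence $a^{3/2}$ and $a^{-4}$ have finite expectation.

On elements touching the boundary, $h^2\nabla^2v_0$ has one of finitely many centered Gaussian laws. None is concentrated at zero, because the product of the distances to two suitable adjacent sides satisfies the local constraints. There $\mathbb Ea_h^{3/2}\le C(h^2\varepsilon)^{-1/2}$, and these elements have total area $O(h)$. It follows that

$$N_h=\int_\Omega(a_h^{3/2}+a_h^{-4}+v_0^2)$$

has bounded expectation. By Markov's inequality, it suffices to prove, for almost every realization, convergence along every sequence $h\to0$ on which $N_h$ is bounded.

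*Step 2: Correctors.* For $\mathbb Z^2$-stationary fields, let $\langle\cdot\rangle$ denote the expectation of the integral over a unit square. Let $\mathcal P$ be the closure, for the norm $\langle a|F|^2\rangle^{1/2}$, of the Hessians of stationary splines with bounded coordinates. By Hölder's inequality this norm controls the $L^{8/5}$ norm of $F$ and the $L^{6/5}$ norm of $aF$. Thus each field in $\mathcal P$ has mean zero. It is also almost surely the Hessian of a spline on each bounded grid square, since such Hessians form a finite-dimensional space.

For a symmetric matrix $A$, let $F_A\in A+\mathcal P$ be orthogonal to $\mathcal P$. Define $\mathsf CA=\langle aF_A\rangle$. Then $B:\mathsf CA=\langle aF_A:F_B\rangle$, so $\mathsf C$ is symmetric and positive definite.

Let $\psi$ be a compactly supported spline, and let $Y_i$, $i\in\mathbb Z^2$, be the shifts of a bounded random variable $Y$. Orthogonality to the Hessian of $\sum_iY_i\psi(\cdot-i)$ gives $\mathbb E\big(Y\int_{\mathbb R^2}aF_A:\nabla^2\psi\big)=0$. Hence, almost surely,

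$$\int_{\mathbb R^2}aF_A:\nabla^2\psi=0\quad\text{for all compactly supported splines }\psi. \tag{5.3}$$

By the ergodic theorem, almost surely on $\Omega$,

$$F_A(\cdot/h)\rightharpoonup A\ \text{ in }L^{8/5},\qquad(aF_A)(\cdot/h)\rightharpoonup\mathsf CA\ \text{ in }L^{6/5},\qquad a^{-1}(\cdot/h)\rightharpoonup\langle a^{-1}\rangle\ \text{ in }L^4,$$

and the integrals of $(a|F_A|^2)(\cdot/h)$ and $a^{3/2}(\cdot/h)$ stay bounded. Since $a$ is constant on triangles, the last bound implies $\max_\Omega a(\cdot/h)=O(h^{-4/3})$. Consequently

$$a(\cdot/h)/a_h\to1\quad\text{uniformly on compact subsets of }\Omega. \tag{5.4}$$

*Step 3: Passage to the limit.* Fix such a realization and a sequence with $N_h$ bounded. From

$$\int a_h|\nabla^2u_h|^2=\ell(u_h)\le C[u_h]_{8/5}\le C\|a_h^{-1}\|_{L^4}^{1/2}\left(\int a_h|\nabla^2u_h|^2\right)^{1/2}$$

we see that the energies are bounded. Along a subsequence, $u_h\rightharpoonup u$ in $W^{2,8/5}$ and $a_h\nabla^2u_h\rightharpoonup M$ in $L^{6/5}$. In particular $u_h\to u$ uniformly.

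For smooth compactly supported matrix fields $\xi$, the energy dominates $2\int\xi:\nabla^2u_h-\int|\xi|^2/a_h$. Passing to the limit and maximizing over $\xi$ shows that $\nabla^2u\in L^2$. Thus $u\in H$.

Choose splines $z_h$ with $\nabla^2z_h=F_A(\cdot/h)$. After adding affine functions, they converge weakly in $W^{2,8/5}$ to $\frac12x\cdot Ax$. Apply Lemma 5.1 first to the equation for $u_h$, and then to (5.3). In distributions,

$$a_h\nabla^2u_h:\nabla^2z_h\to M:A,\qquad a(\cdot/h)\nabla^2z_h:\nabla^2u_h\to\mathsf CA:\nabla^2u.$$

By (5.4) and the energy bounds, the difference of the left sides tends to zero in $L^1_{\rm loc}$. Since $A$ is arbitrary, $M=\mathsf C\nabla^2u$.

Finally, test the equation for $u_h$ with interpolants of sine polynomials. In the limit, $u$ satisfies (5.1), so $u=\bar u$. The whole sequence therefore converges uniformly, and (5.2) completes the proof. □

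For these elements, then, one step does remove the randomness of a Gaussian start, and what remains is an elastic deflection. We make no claim about the distance of that deflection from the collapse mode. By Theorem 4.1, the effect cannot extend to all starting points.
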